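\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BP}{\mathbf{P}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Completeness Proof for the\\ Transitive Logic of False Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answering a question of Steinsvold, Fan showed that a system ${\bf K4^W}$ for
false belief is sound and strongly complete over transitive frames. We give a
simpler, self-contained proof. Fan's canonical relation is defined through an
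auxiliary formula, and his truth lemma rests on two derived rules that manage
this formula. We show that the auxiliary formula, which was thought necessary for
transitivity, can be dropped together with both rules: Steinsvold's original
relation is already transitive. Only a two-variable case of Fan's three-variable
axiom is used. The same argument gives short proofs for the serial and Euclidean
systems and for radical ignorance.
\end{abstract}

\section{Introduction}

The aim of this note is to simplify the completeness proof for the transitive
logic of false belief.

Steinsvold~\cite{Steinsvold} introduced a modal language whose only modality,
$W\phi$, says that $\phi$ is believed but false. He gave a canonical model,
axiomatized the minimal logic and several extensions, and left the transitive
case open. Gilbert and Venturi~\cite[Sec.~2.4]{GV} returned to the question, and
Fan~\cite[Thm.~20]{Fan} settled it with the system ${\bf K4^W}$. We know of no
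other proof of his theorem. General methods for modalities of this kind have
since been developed in~\cite{DY,Yago}, with case studies on other operators.

Fan's method, which goes back to work on contingency logic~\cite{FWD}, is to
simulate the belief operator $\Box$. At a state where some $W\psi$ holds,
$W(\phi\land\psi)$ can stand in for $\Box\phi$. The auxiliary formula $\psi$ then
enters the canonical relation and has to be carried through the proof. This costs
two derived rules, one obtained by a formal derivation and the other by a further
induction~\cite[Props.~12, 13]{Fan}. It also requires the relation to be
independent of the choice of $\psi$. In the discussion
following~\cite[Def.~14]{Fan}, the transitive case is said to be out of reach if
one uses $W\phi$, as Steinsvold did, in place of $W(\phi\land\psi)$.

We show that $\Box$ need not be simulated at all. If a state has any false
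beliefs, these alone determine its successors. They are closed under conjunction,
so the primitive rule of the system applies to them directly. And transitivity
needs to be checked only on them, which takes only a special case of Fan's axiom.
The resulting proof consists of Def.~\ref{def.cm}, Lemma~\ref{lem.key} and
Thm.~\ref{thm.main}. It uses no derived modal rule, not even replacement of
equivalents, and assumes only the propositional facts about maximal consistent
sets.

It is still a canonical model proof, and its ingredients have sources. The
relation is that of~\cite[Def.~4.2]{Steinsvold}, as described in~\cite{Fan}, so
Lemma~\ref{lem.key} is in substance Steinsvold's truth lemma. The axiom is Fan's,
and our transitivity step specializes his. What we add is the observation that
Steinsvold's relation and Fan's axiom fit together with nothing in between, and
the sharper axiomatization that results.

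Sec.~\ref{sec.syntax} fixes the language and semantics. Sec.~\ref{sec.min} and
Sec.~\ref{sec.trans} contain the proof. Nothing after Thm.~\ref{thm.main} is
needed for it: there we compare the two proofs, show that one-variable axioms
would not suffice, and treat the serial and Euclidean logics
(Sec.~\ref{sec.serial}, Sec.~\ref{sec.eucl}) and radical ignorance
(Sec.~\ref{sec.ri}).

\section{False belief}

\subsection{Syntax and Semantics}\label{sec.syntax}

Fix a nonempty set $\BP$ of propositional variables.

\begin{definition}[Language]
The formulas of $\mathcal{L}(W)$ are given by
\[
\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid W\phi\qquad(p\in\BP),
\]
with $\bot,\lor,\to,\lra$ as the usual abbreviations.
\end{definition}

\begin{definition}[Semantics]\label{def.sem}
A \emph{frame} $\lr{S,R}$ is a nonempty set with a binary relation, and a
\emph{model} $\M=\lr{S,R,V}$ adds a valuation $V:\BP\to\mathcal{P}(S)$. Put
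$R(s)=\{t\mid sRt\}$, and write $R(s)\vDash\phi$ when $\phi$ is true at every
member of $R(s)$. Variables and Boolean connectives have their standard truth
clauses, and
\[
\M,s\vDash W\phi\quad\text{iff}\quad \M,s\nvDash\phi\text{ and }R(s)\vDash\phi.
\]
A formula is \emph{valid} on a frame if it is true at every state under every
valuation.
\end{definition}

In particular, if $sRs$, then no formula $W\phi$ is true at $s$.

\subsection{Axiomatizations}

\subsubsection{Minimal Logic}\label{sec.min}

We keep the names of axioms and systems used in~\cite{Fan}.

\begin{definition}
Steinsvold's system ${\bf K^W}$ is the following.
\[
\begin{array}{ll}
\text{A0} & \text{instances of propositional tautologies}\\
\text{A1} & W\phi\to\neg\phi\\
\text{A2} & W\phi\land W\psi\to W(\phi\land\psi)\\
\text{MP} & \text{from }\phi\text{ and }\phi\to\psi\text{ infer }\psi\\
\text{R1} & \text{from }\phi\to\psi\text{ infer }W\phi\land\neg\psi\to W\psi
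\end{array}
\]
An \emph{extension} of ${\bf K^W}$ has the same rules and possibly more axioms.
\end{definition}

These axioms are valid on every frame, directly by the truth clauses, and MP
preserves validity on a frame. So does R1: if $\phi\to\psi$ is valid and
$s\vDash W\phi\land\neg\psi$, then $R(s)\vDash\phi$, hence $R(s)\vDash\psi$, and
so $s\vDash W\psi$. The soundness of an extension therefore depends only on its
new axioms.

Fix a consistent extension. We write $\Gamma\vdash\phi$ if some finite
conjunction of members of $\Gamma$ provably implies $\phi$, and call $\Gamma$
consistent if $\Gamma\nvdash\bot$. Maximal consistent sets contain all theorems
and respect the Boolean connectives. By Lindenbaum's Lemma every consistent set
extends to a maximal one. Hence $\Gamma\vdash\phi$ whenever $\phi$ belongs to all
maximal consistent sets that include $\Gamma$. \emph{Strong completeness} over a
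class of frames amounts to the statement that every consistent set is true at
some state of a model based on a frame in the class.

\begin{definition}\label{def.cm}
Let $S^c$ be the set of maximal consistent sets, and let
$V^c(p)=\{s\in S^c\mid p\in s\}$. For $s\in S^c$ put
$s^W=\{\phi\mid W\phi\in s\}$ and
\[
R^c(s)=\begin{cases}
\{t\in S^c\mid s^W\subseteq t\} & \text{if }s^W\neq\emptyset,\\
\{s\} & \text{if }s^W=\emptyset.
\end{cases}
\]
The \emph{canonical model} is $\M^c=\lr{S^c,R^c,V^c}$.
\end{definition}

\begin{lemma}\label{lem.key}
For every $s\in S^c$ and every formula $\phi$,
\begin{equation}\tag{$*$}\label{star}
W\phi\in s\quad\text{iff}\quad
\phi\notin s\text{ and $\phi$ belongs to every successor of }s.
\end{equation}
Consequently, $\M^c,s\vDash\phi$ iff $\phi\in s$.
\end{lemma}

\begin{proof}
From left to right, use A1 and the definition of $R^c$.

Assume the right-hand side. Then $s$ is not its own successor, so
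$s^W\neq\emptyset$, and $\phi$ belongs to every maximal consistent set that
includes $s^W$. Thus $s^W\vdash\phi$. Since $s^W$ is nonempty and, by A2, closed
under conjunction, $\vdash\psi\to\phi$ for a single $\psi\in s^W$. By R1,
$\vdash W\psi\land\neg\phi\to W\phi$, and so $W\phi\in s$.

Finally, \eqref{star} is the truth clause for $W$ with membership in place of
truth, so the last claim follows by induction on $\phi$.
\end{proof}

An extension is thus strongly complete over any class that contains its
canonical frame.

\subsubsection{Transitive Logic}\label{sec.trans}

Fan's system ${\bf K4^W}$ is ${\bf K^W}+\text{A4}$, where
\[
\text{A4}\qquad
W\psi\land W(\phi\land\psi)\to W((W\chi\to W(\phi\land\chi))\land\psi).
\]
Take $\psi=\phi$. As A2 gives $W\phi\to W(\phi\land\phi)$, the system proves
\[
\text{A4}^-\qquad W\phi\to W((W\chi\to W(\phi\land\chi))\land\phi).
\]

\begin{theorem}\label{thm.main}
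Over the class of transitive frames, both ${\bf K4^W}$ and its subsystem
${\bf K^W}+\text{A4}^-$ are sound and strongly complete.
\end{theorem}

\begin{proof}
\emph{Soundness.} It is enough to check A4. Let
$s\vDash W\psi\land W(\phi\land\psi)$ in a transitive model, and let $sRt$. Then
$R(t)\subseteq R(s)$, so $R(t)\vDash\phi$, and therefore
$t\vDash W\chi\to W(\phi\land\chi)$. Also $t\vDash\psi$ and $s\nvDash\psi$. So
$(W\chi\to W(\phi\land\chi))\land\psi$ is true throughout $R(s)$ and false at
$s$, as required.

\emph{Completeness.} By Lemma~\ref{lem.key} it is enough to show that $R^c$ is
transitive, for either system. Let $sR^ct$ and $tR^cu$. We may assume $s\neq t$
and $t\neq u$, so that $s^W$ and $t^W$ are nonempty. Pick $\chi\in t^W$. For each
$\phi\in s^W$, $\text{A4}^-$ gives
\[
(W\chi\to W(\phi\land\chi))\land\phi\ \in\ s^W\subseteq t.
\]
As $W\chi\in t$, we get $\phi\land\chi\in t^W\subseteq u$, whence $\phi\in u$.
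Thus $\emptyset\neq s^W\subseteq u$, and so $sR^cu$.
\end{proof}

This completes the proof of Fan's theorem. It also shows that the two systems
have the same theorems.

\begin{remark}\label{rem.compare}
When $s^W\neq\emptyset$, Fan~\cite[Def.~14]{Fan} takes some $\psi\in s^W$ and
lets $t$ be a successor of $s$ iff
$\{\phi\mid W(\phi\land\psi)\in s\}\subseteq t$. For every such $\psi$, this
condition is equivalent to $s^W\subseteq t$. In one direction, $\phi\in s^W$
gives $W(\phi\land\psi)\in s$ by A2. In the other,
$\phi\land\psi\in s^W\subseteq t$ gives $\phi\in t$. So the two definitions
describe the same relation, and the auxiliary formula gains nothing.

The equivalence also supplies a step that is left tacit
in~\cite[Lemma~15]{Fan}. One half of that lemma takes $\psi$ to be the formula
under consideration, while the other half builds a successor for one fixed
$\psi$, so the choice of $\psi$ must be shown not to matter. With
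Def.~\ref{def.cm} there is no choice to make.
\end{remark}

The schema A4 has three schematic letters and $\text{A4}^-$ has two. No further
reduction is possible.

\begin{proposition}\label{prop.two}
Suppose that $\BP$ contains distinct variables $p,q$. Let $\Delta$ be a set of
formulas in the single variable $p$, each valid on all transitive frames. Then
the extension of ${\bf K^W}$ by all substitution instances of members of $\Delta$
does not prove every instance of $\text{A4}^-$.
\end{proposition}

\begin{proof}
Let $\mathcal{F}$ be the frame on four states $s,t,a,b$ with
\[
R(s)=\{t,a\},\qquad R(t)=\{a,b\},\qquad R(a)=\{a\},\qquad R(b)=\{b\}.
\]
With $V(p)=\{t,a\}$ and $V(q)=\{a,b\}$, we have $s\vDash Wp$ and
$t\vDash Wq\land\neg W(p\land q)$. So an instance of $\text{A4}^-$ fails at $s$.
Since substitution, MP and R1 preserve validity on $\mathcal{F}$, it remains to
show that the members of $\Delta$ are valid on $\mathcal{F}$.

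Take any valuation, and consider only formulas in $p$. Two of the states $t,a,b$
agree on $p$. By induction these two agree on every formula, with each $W\phi$
false at both: $a$ and $b$ are reflexive, and $W\phi$ fails at $t$ if $t$ agrees
on $\phi$ with one of its successors. If the two states are $a$ and $b$, add $b$
to $R(s)$. Otherwise, replace $R(t)$ by $\{t\}$. Either way the frame becomes
transitive. By induction no truth value changes: in the first case $b$ agrees
with $a\in R(s)$, and in the second each $W\phi$ is false at $t$ both before and
after the change. Hence the members of $\Delta$ are true throughout the original
model.
\end{proof}

\subsubsection{Serial Logic}\label{sec.serial}

Adding the axiom AD, namely $\neg W\bot$, to ${\bf K^W}$ and to ${\bf K4^W}$
gives ${\bf KD^W}$ and ${\bf KD4^W}$. We recover~\cite[Thms.~17, 21]{Fan} without
a second consistency argument.

\begin{theorem}\label{thm.serial}
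${\bf KD^W}$ is sound and strongly complete over serial frames, and
${\bf KD4^W}$ over serial transitive frames.
\end{theorem}

\begin{proof}
In any model, $W\bot$ is true exactly at the states without successors. Likewise,
by~\eqref{star}, $W\bot\in s$ iff $R^c(s)=\emptyset$. So AD is valid on serial
frames and makes $R^c$ serial. The axiom A4 is handled as in Thm.~\ref{thm.main}.
\end{proof}

\subsubsection{Euclidean Logic}\label{sec.eucl}

The Euclidean logic was first axiomatized in~\cite{Steinsvold}. Fan's version
${\bf K5^W}$ is ${\bf K^W}+\text{A5}$, where
\[
\text{A5}\qquad
W\psi\land\neg W(\phi\land\psi)\to W((W\chi\to\neg W(\phi\land\chi))\land\psi),
\]
and ${\bf KD5^W}$ adds AD. The following results are from~\cite{Fan}. As there,
the point is that canonical successors are reflexive; one model then serves for
all the frame classes.

\begin{theorem}
${\bf K5^W}$ is sound and strongly complete over Euclidean frames, and also over
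transitive Euclidean frames. The same holds for ${\bf KD5^W}$ when the frames are
in addition serial.
\end{theorem}

\begin{proof}
In a Euclidean model every successor of a state is reflexive, and so falsifies
$W\chi$. Hence $W\psi$ alone implies the consequent of A5. This gives soundness.

For completeness, we first show that $sR^ct$ implies $t^W=\emptyset$. This is
clear if $s^W=\emptyset$. Otherwise pick $\psi\in s^W$, and suppose that
$\chi\in t^W$. By A1, $\chi\notin t$, so $W(\chi\land\psi)\notin s$. Now A5 with
$\phi=\chi$ puts $(W\chi\to\neg W(\chi\land\chi))\land\psi$ in $s^W\subseteq t$.
So $t$ contains both $W\chi$ and $\neg W(\chi\land\chi)$, contrary to A2.

Given $s\in S^c$, take the model with domain $S=\{s\}\cup R^c(s)$, relation
$S\times R^c(s)$, and valuation $V^c$ restricted to $S$. It is transitive and
Euclidean, and it is serial in the presence of AD. In this model, \eqref{star}
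holds at $s$, whose successors are unchanged. It also holds at each
$t\in R^c(s)$, where both sides are false, because $t^W=\emptyset$ and $t$ is
reflexive. So truth again coincides with membership, and the set $s$ is
satisfied.
\end{proof}

\section{Radical Ignorance}\label{sec.ri}

The language $\mathcal{L}(I_R)$ has the operator $I_R$ of radical ignorance in
place of $W$. As in~\cite[Sec.~3]{Fan}, it is interpreted by
\[
s\vDash I_R\phi\quad\text{iff}\quad
(s\nvDash\phi\text{ and }R(s)\vDash\phi)\text{ or }
(s\vDash\phi\text{ and }R(s)\vDash\neg\phi).
\]
In this section $W\phi$ abbreviates $I_R\phi\land\neg\phi$, which has the truth
condition of Def.~\ref{def.sem}. Fan's system ${\bf K^{RI}}$ consists of A0, MP
and
\[
\begin{array}{ll}
\text{RI-Equ} & I_R\phi\lra I_R\neg\phi\\
\text{RI-Con} & W\phi\land W\psi\to I_R(\phi\land\psi)\\
\text{RI-R} & \text{from }\phi\to\psi\text{ infer }W\phi\to I_R\psi\lor\psi.
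\end{array}
\]
His system ${\bf KD4^{RI}}$ adds $\neg I_R\bot$ and A4, read with this
abbreviation. The proof of the next theorem in~\cite{Fan} goes through a second
pair of derived rules. Since the proof of~\eqref{star} never looks inside a
formula, we can simply reuse it.

\begin{theorem}
${\bf K^{RI}}$ is sound and strongly complete over all frames, and
${\bf KD4^{RI}}$ over serial transitive frames.
\end{theorem}

\begin{proof}
Under the abbreviation, A1 is a tautology, while RI-Con, $\neg I_R\bot$ and the
conclusion of RI-R are propositionally equivalent to A2, AD and the conclusion of
R1, respectively. The truth clause for $I_R$ is symmetric in $\phi$ and
$\neg\phi$, so RI-Equ is valid. Soundness follows as before.

Define $\M^c$ as in Def.~\ref{def.cm}. The proof of~\eqref{star} applies
unchanged, and for ${\bf KD4^{RI}}$ so do the proofs that $R^c$ is transitive and
serial. By RI-Equ, $\vdash I_R\phi\lra(W\phi\lor W\neg\phi)$.
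Applying~\eqref{star} to $\phi$ and to $\neg\phi$, we find that $I_R\phi\in s$
iff either $\phi\notin s$ and $\phi$ belongs to every successor of $s$, or
$\phi\in s$ and $\phi$ belongs to no successor of $s$. This is the truth clause
for $I_R$ with membership in place of truth, so the two coincide by induction.
\end{proof}

\section{Conclusion and Discussions}

Fan identified two obstacles to axiomatizing the transitive logic of false
belief: finding the axiom and finding the canonical relation. The proof above
shows that his solution to the first is all that was missing. Once the axiom is
present, even in the form $\text{A4}^-$, Steinsvold's relation is transitive, and
the primitive axioms and rules give its truth lemma directly.

The reason is visible in the semantics. If $\psi$ is a false belief and $\phi$ is
any belief, then $\phi\land\psi$ is a false belief that implies $\phi$. So an
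agent's false beliefs, if there are any, already imply all of her beliefs, and
there is no need to recover the true ones before defining her accessible states.
It may be worth checking whether auxiliary formulas can be removed in the same
way from other completeness proofs that simulate $\Box$.

\end{document}
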